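# Bayes-Optimal Social Choice under the Mallows Model in Polynomial Time at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian estimators for the Mallows model make the best possible decisions from noisy rankings, but they are NP-hard to compute. We show that this hardness has no statistical cost. We give an algorithm that samples the posterior over rankings to expected total variation error $\epsilon$ when the votes are drawn from the model. Its running time is polynomial in the number of alternatives, the number of votes and $1/\epsilon$, with one polynomial for all dispersions. Consequently, the Bayes and minimax risks can be attained up to $\epsilon$ by efficient anonymous and neutral rules, for Young's problem of selecting the best alternative and for many other losses. The algorithm also finds a ranking at least as likely as the ground truth at every noise level. The proof shows that, on suitable intervals of ranks, the posterior is dominated up to a polynomial factor by an explicit model with independent scores.

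## 1 Introduction

A statistical model of voting can be used in two ways: to estimate the true ranking, or to make the decision with the smallest expected loss. Young [18] observed that the two can disagree, since the top of the most likely ranking need not be the alternative most likely to be best. Azari Soufiani, Parkes and Xia [2] developed the second use into a framework in which voting rules are Bayesian estimators.

The standard model in this framework is the Mallows model [11], and there the framework meets an obstacle. Selecting the alternative most likely to be best is NP-hard [13], and even $\mathsf P^{\mathsf{NP}}_{||}$-hard [2]. One response has been to change the model until the estimator becomes tractable [2, 6, 17]. But the hard profiles are constructed by an adversary, while the reason to use a Bayesian estimator is its performance on profiles generated by the model.

This leaves the following question: *Can an efficient voting rule decide as well as the Bayesian estimator of the Mallows model, however noisy the votes are?*

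We answer it affirmatively. Let there be $m$ alternatives and $n$ votes, with dispersion $\varphi=e^{-\beta}$. Our main result (Theorem 1) samples the entire posterior in time polynomial in $m$, $n$ and $1/\epsilon$, with no condition on $\beta$ or $n$. Near-optimal decisions follow by minimizing the average loss over samples (Theorem 5).

The difficulty lies in small $\beta$, where the votes may locate each alternative only within a window of polynomially many positions. This regime matters in practice. Boehmer, Faliszewski and Kraiczy [4] found that their real datasets follow the scaling $\beta=\Theta(1/m)$ rather than a fixed dispersion. Table 1 compares our result with earlier guarantees.

| | Output | Range of efficiency |
|---|---|---|
| Braverman and Mossel [5] | maximum likelihood ranking | time has a factor $2^{O(1/\beta^2)}$ |
| Rubinstein and Vardi [14] | ranking at least as likely as the truth | $n\beta^2=\tilde\Omega(1/\log^2 m)$ |
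| Theorems 1 and 5 | posterior samples, near-optimal decisions, and a ranking at least as likely as the truth | all $\beta$ and $n$ |

*Table 1: Algorithms for votes generated by the Mallows model.*

**Related work.** The closest results are those in Table 1. Braverman and Mossel first sort the alternatives approximately and then run a dynamic program over all plausible prefixes. We follow their first step, and their second step suffices for our problem when $\beta$ is bounded away from zero. For small $\beta$ there are exponentially many plausible prefixes. The approximation scheme for the Kemeny rule [9] approximates the exponent of the likelihood, which does not control posterior probabilities. In applications the posterior is explored by Markov chain Monte Carlo [16], for which we know of no polynomial convergence bound in this generality. Xia [17] studied the normative properties and minimaxity of Bayesian estimators.

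Several ingredients of our proof come from elsewhere. We use the geometric construction of infinite Mallows permutations of Gnedin and Olshanski [7]. Our independent model is a discrete relative of Starr's limiting density [15], and its construction uses the inequality behind Hunter's algorithm for the Plackett–Luce model [8]. Lemma 2 adapts an argument of Aida and Stroock [1]. The last stage of the algorithm uses Neal's pools of candidate states [12]. The main new ingredients are the domination bounds in Theorems 3 and 4.

## 2 Preliminaries

Let $\mathcal C$ be a set of $m\ge2$ alternatives and $\mathcal L(\mathcal C)$ the set of rankings. A profile $P$ is a list of $n$ rankings. $\mathrm{Kendall}(P,W)$ is the total number of pairwise disagreements between its votes and $W$.

**Definition 1.** In the *Mallows model* with ground truth $W$ and dispersion $\varphi\in(0,1)$, votes are independent and $\Pr(V\mid W)\propto\varphi^{\mathrm{Kendall}(V,W)}$. Under the uniform prior, the posterior is $\mu_P=w_P/Z_P$, where
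$$w_P(W)=\varphi^{\mathrm{Kendall}(P,W)},\qquad Z_P=\sum_W w_P(W).$$

Given a decision space $\mathcal D$ and a loss $L:\mathcal L(\mathcal C)\times\mathcal D\to[0,1]$, a *Bayesian estimator* minimizes $\mathbb E_{W\sim\mu_P}L(W,d)$ over $d\in\mathcal D$. Its overall expected loss, the *Bayes risk*, is the smallest of any rule. A randomized rule is *anonymous* if its output distribution does not depend on the order of the votes. It is *neutral* if it commutes with relabeling the alternatives.

Unless stated otherwise, $W$ is uniform and $P$ is generated from $W$. We write $\operatorname{rk}(a)$ for the rank of $a$ in $W$, and
$$\beta=\ln(1/\varphi),\qquad\gamma=1-\varphi,\qquad p_j=\gamma\varphi^j\quad(j\ge0).$$
If $\varphi\ge2/3$, then $\gamma\le\beta\le\min\{2\gamma,1/2\}$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Algorithms may toss coins of rational bias.

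**Definition 2.** For distributions $\mu,\nu$ and $M\ge1$, the *excess*, or hockey-stick divergence, is
$$\operatorname{ex}_M(\mu\|\nu)=\sup_{\mathcal X}\{\mu(\mathcal X)-M\nu(\mathcal X)\}=1-\int\min\{\mu,M\nu\}.$$

We use four of its properties.

- **(E1)** It is convex in $\mu$, and it does not increase when the same map is applied to $\mu$ and $\nu$.
- **(E2)** $\operatorname{ex}_M(\mu\|\nu)\le\mu\{\mu>M\nu\}$ and $\mu\{\mu>2M\nu\}\le2\operatorname{ex}_M(\mu\|\nu)$.
- **(E3)** $\operatorname{ex}_{MM'}(\mu\|\nu)\le\operatorname{ex}_M(\mu\|\tilde\nu)+M\operatorname{ex}_{M'}(\tilde\nu\|\nu)$.
- **(E4)** If $(u_1,u_2)\sim\mu$ and $u_1\sim\mu_1$, then $\operatorname{ex}_{M^2}(\mu\|\nu_1\otimes\nu_2)\le\operatorname{ex}_M(\mu_1\|\nu_1)+\mathbb E\operatorname{ex}_M(\mu(\cdot\mid u_1)\|\nu_2)$.

The first three follow directly from the definition. For the fourth, multiply the two pointwise minima.

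We also use three standard concentration bounds [10, 19]. For the first two, let $X_1,\dots,X_n$ be independent and let $S=\sum_i(X_i-\mathbb EX_i)$.

- *Bernstein.* If $\Pr(|X_i|\ge t)\le Ce^{-t/b}$ for all $i,t$, then $\Pr(|S|\ge nt)\le2e^{-cn\min\{t^2/b^2,\,t/b\}}$.
- *Hoeffding.* If each $X_i$ is *subgaussian at scale $b$*, meaning $\Pr(|X_i|\ge t)\le Ce^{-ct^2/b^2}$ for all $t$, then $\Pr(|S|\ge t)\le2e^{-ct^2/(nb^2)}$.
- *Herbst.* If a density $\nu$ on an interval has $(\ln\nu)''\le-\kappa$ and $g$ is $b$-Lipschitz, then $\mathbb E_\nu e^{g-\mathbb E_\nu g}\le e^{b^2/(2\kappa)}$.

## 3 Our Approach

**Theorem 1.** *There is an anonymous and neutral randomized algorithm that takes a profile $P$, a rational $\varphi\in(0,1)$ and $\epsilon\in(0,1)$, and outputs a ranking. On every input, its running time is polynomial in $m$, $n$, $1/\epsilon$ and the bit length of $\varphi$. For every ground truth $W$, its output distribution $\hat\mu_P$ satisfies*
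$$\mathbb E_{P\sim\Pr(\cdot\mid W)}\,\mathrm{TV}(\hat\mu_P,\mu_P)\le\epsilon .$$

The proof has three steps. We first locate every alternative within $D$ positions. We then show that the posterior on any $O(D)$ consecutive ranks is dominated by a distribution that is easy to sample (Sections 4 and 5). Finally we join the windows (Section 6). Throughout, $\ell\ge\ln(2m)$ is an integer, eventually of order $\log(nm/\epsilon)$, so a factor $e^{C\ell}$ is affordable.

It helps to add idle steps to each vote.

**Definition 3.** A *timed vote* is generated as follows. At step $y=1,2,\dots$, draw an independent $G$ with $\Pr(G=j)=p_j$. If more than $G$ alternatives remain, remove the one with exactly $G$ remaining alternatives above it in $W$. Otherwise the step is idle. Stop when none remain, and let $Y(a)$ be the step at which $a$ is removed.

The values of $G$ at the removals sum to the Kendall distance between the removal order and $W$, so the removal order is a Mallows vote. When $r$ alternatives remain, a step is idle with probability $\varphi^r$. The idle steps are therefore independent of $W$ and of the removal order. An algorithm can insert them without knowing $W$, and they do not change the posterior. We write $Y_1,\dots,Y_n$ for the resulting *timed profile*.

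**Theorem 2.** *For a suitable absolute constant $C_1$, let*
$$D=\Big\lfloor\frac{C_1}{\gamma}\max\Big\{\sqrt{\ell/n},\ \ell/n\Big\}\Big\rfloor\ \text{ if }\varphi\ge\tfrac23,\qquad D=10\ell\ \text{ otherwise}.$$
*From the timed profile one can efficiently compute a ranking $\hat W$ that, with probability at least $1-e^{-\ell}$, places every alternative within $D$ of its true rank.*

**Proof.** Let $\operatorname{rk}(a)=i$. At step $y\le i$, at least $i-y$ better alternatives remain, so $\Pr(Y(a)=y)\le\gamma\varphi^{i-y}$. Moreover, while $a$ remains, a step that removes no better alternative removes $a$ with conditional probability $\gamma$. These two facts give
$$\Pr(Y(a)\le i-t)\le\varphi^t,\qquad\Pr(Y(a)\ge i+t)\le\varphi^t.\tag{1}$$

It suffices that $\hat W$ correctly order all pairs whose ranks differ by more than $D$. For $\varphi<2/3$, the first vote does so with the required probability, by (1) with $t=5\ell$.

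For $\varphi\ge2/3$, sort by $\sum_vY_v(a)$. Suppose $b$ immediately follows $a$ in $W$. If $a$ is removed before $b$ in a timed vote, exchanging their times multiplies its probability by $\varphi$. After one of the two is removed, each step removes the other with probability at most $\gamma$. Hence
$$\mathbb E[Y(b)-Y(a)]=\frac{1-\varphi}{1+\varphi}\,\mathbb E|Y(b)-Y(a)|\ge\frac12 .$$
For ranks at distance $d$, the mean difference is thus at least $d/2$. By (1) and Bernstein's inequality, such a pair is misordered with probability at most $2e^{-cn\min\{\beta^2d^2,\beta d\}}$. For $d>D$ and large $C_1$ this is at most $2e^{-3\ell}$. A union bound finishes the proof. $\square$

## 4 Independent Scores for a Single Vote

In this section and the next, $\varphi\ge2/3$. Fix a window of ranks $I=\{k+1,\dots,k+R\}$. Condition on which alternative occupies each rank outside $I$, and let $B$ be the set of the other alternatives. Put
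$$\theta=\beta R,\qquad\eta=\min\{1,\beta(k+R)\},\qquad\lambda=\min\{R,1/\beta\}.$$

A *score vector* $x\in[k,k+R]^B$ completes the ground truth by ordering $B$, with smaller scores first. We ignore ties, which have measure zero. Call $x$ *regular* if $|x_a-\operatorname{rk}(a)|\le C_0\sqrt\lambda$ for all $a\in B$.

**Lemma 1.** *For a suitable absolute constant $C_0$, a uniform score vector is regular with probability at least $e^{-C(1+\theta)}$.*

**Proof.** The sorted scores are distributed as $k+R\Gamma_i/\Gamma_{R+1}$, where the $\Gamma_i$ are partial sums of independent standard exponentials. Consider the walk $\Gamma_i-i$ in stretches of $h=\lceil\lambda\rceil$ steps.

There is an absolute $c>0$ such that the displacement in a stretch lies in each of $[0,\sqrt h]$ and $[-\sqrt h,0]$ with probability at least $2c$. Indeed, these probabilities are positive for every $h$ and have positive limits. By Kolmogorov's inequality, the walk moves farther than $\sqrt{h/c}$ during the stretch with probability at most $c$.

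So from any point of $[-\sqrt h,\sqrt h]$, with probability at least $c$, a stretch ends in this interval and stays within $C\sqrt h$ of zero. With probability at least $c^{\lceil(R+1)/h\rceil}\ge e^{-C(1+\theta)}$, we then have $|\Gamma_i-i|\le C\sqrt h$ for all $i\le R+1$. Finally, $|R\Gamma_i/\Gamma_{R+1}-\Gamma_i|\le|R-\Gamma_{R+1}|$. $\square$

If $j$ alternatives above $a$ remain, their expected number after one step is $f(j)$, where
$$f(x)=x-1+\varphi^x.$$
On $[0,\infty)$, the function $f$ is increasing and $0\le f(x)\le x$. Let $f_y$ be its $y$-fold iterate, and define
$$K(x,y)=-\beta f_{y-1}(x)-\gamma\,(f_y(x)-x).$$
The next theorem compares the likelihood with a function that factors over the alternatives.

**Theorem 3.** *There are an absolute constant $s>0$ and a positive function $Q_0$ such that*
$$Q(Y\mid x)=Q_0(Y)\prod_{a\in B}e^{K(x_a,Y(a))}$$
*has the following properties.*

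1. *For every score vector $x$, $\ \sum_YQ(Y\mid x)\le1$.*
2. *For every regular $x$, $\ \mathbb E_{Y\sim\Pr(\cdot\mid x)}\big[(\Pr(Y\mid x)/Q(Y\mid x))^s\big]\le e^{C\theta\eta}$.*

**Proof.**

**Construction.** Consider step $y$, given the earlier removals. Index each remaining $a\in B$ by the number $j$ of remaining alternatives above it, and let $A$ be the set of these indices. The set $A$ does not depend on $x$. Neither do $p(A)=\sum_{j\in A}p_j$ and the probabilities of the outcomes outside $B$, including idling.

Replace the probability of removing each remaining $a\in B$ by
$$b_a=\gamma\varphi^{f_{y-1}(x_a)}.$$
The weights of all outcomes now sum to $\Sigma=1-p(A)+\sum_ab_a$. Multiply all of them by $e^{1-\Sigma}$, and let $Q(Y\mid x)$ be the product of the resulting weights along $Y$. Since $\Sigma e^{1-\Sigma}\le1$, property 1 holds.

The part of $\ln Q$ that depends on $x_a$ is $-\beta f_{Y(a)-1}(x_a)-\gamma\sum_{y\le Y(a)}\varphi^{f_{y-1}(x_a)}$. The sum telescopes to $f_{Y(a)}(x_a)-x_a+Y(a)$, so $Q$ has the stated form.

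For property 2 we build a supermartingale. Let $\xi_j=\mathbf 1[G\ge j]-\varphi^j$. We first prove a lemma.

**Lemma 2.** *If $(h_j)_{j\ge0}$ is finitely supported and $|h_j|\le1/4$, then $\ln\mathbb E\exp(\beta\sum_jh_j\xi_j)\le32\sum_jp_jh_j^2$.*

**Proof.** Let $g_j=\exp(\frac\beta2\sum_{i\le j}|h_i|)-1$ and $g_{-1}=0$. Then
$$g_j-g_{j-1}\le\tfrac\beta2|h_j|(1+g_j)\le\tfrac\beta2|h_j|+\tfrac\beta8g_j.$$
In the norm $\|g\|^2=\sum_jp_jg_j^2$, this gives $\|g\|\le\sqrt\varphi\|g\|+\frac\beta2\|h\|+\frac\beta8\|g\|$. Since $1-\sqrt\varphi\ge\beta/4$, we get $\|g\|\le4\|h\|$.

Put $F=\beta\sum_{i\le G}h_i$, so that $\beta\sum_jh_j\xi_j=F-\mathbb EF$. Using $e^u-1-u\le2(e^{|u|/2}-1)^2$,
$$\ln\mathbb Ee^{F-\mathbb EF}\le\mathbb E[e^F-1-F]\le2\|g\|^2\le32\|h\|^2.\qquad\square$$

**The discrepancies.** Fix a regular $x$. For the alternative $a$ with index $j\in A$, let $z_j=\beta(j-f_{y-1}(x_a))$, so that $b_a=p_je^{z_j}$. The running logarithm $\Lambda$ of $\Pr/Q$ changes in step $y$ by
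$$-z_G\mathbf 1[G\in A]+\sum_{j\in A}p_j(e^{z_j}-1).\tag{2}$$

The $z_j$ are bounded below. Indeed, $e^{-\beta u}\le1-\gamma u$ on $[0,1]$, which gives $e^{\beta f(x)}-1\le\varphi(e^{\beta x}-1)$. Hence $e^{\beta f_{y-1}(x_a)}\le1+e^{\beta(x_a-y+1)}$. Since $j\ge\max\{0,\operatorname{rk}(a)-y\}$ and $\beta\sqrt\lambda\le1$, regularity yields
$$e^{-z_j}\le1+e^{C_0+1}=:C_*.\tag{3}$$

If $a$ survives the step, its index becomes $f(j)+\xi_j$. Its discrepancy becomes
$$z_j^+=z_j-d_j+\beta\xi_j,\qquad d_j=\beta(\varphi^{f_{y-1}(x_a)}-\varphi^j)=\beta\varphi^j(e^{z_j}-1).$$
We define $z_j^+$ by this formula for all $j\in A$. The number $d_j$ has the sign of $z_j$, and $|d_j|\le\beta|z_j|\le|z_j|/2$. Put
$$t_j=\tanh(z_j-d_j),\qquad\Delta=\sum_{j\in A}p_jt_j(e^{z_j}-1)\ge0.$$
Then $t_j$ has the sign of $z_j$, and $|\tanh(z_j/2)|\le|t_j|\le|\tanh z_j|\le2|e^{z_j}-1|$. Using also (3) and $1-e^{-z}=(1+e^{-z})\tanh(z/2)$, we obtain
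$$\sum t_jd_j\ge\Delta,\qquad\sum p_jt_j^2\le2\Delta,\qquad\sum p_j(e^{z_j}+e^{-z_j}-2)\le(1+C_*)\Delta.\tag{4}$$
Here and below, sums run over $A$.

**The potential.** Let $\psi=\ln\cosh$, $\alpha=2^{-10}$ and $s=\alpha/(2+2C_*)$. Define
$$\Psi=s\Lambda+\alpha\sum\psi(z_j)+\beta\eta|A|.$$
Since $\psi'=\tanh$ and $0\le\psi''\le1$,
$$\psi(z_j^+)-\psi(z_j)\le-t_jd_j+\beta t_j\xi_j+\tfrac12\beta^2\xi_j^2.$$
We have $\xi_j^2=\varphi^j(1-\varphi^j)+(1-2\varphi^j)\xi_j$, and $1-\varphi^j\le\eta$ because $j<k+R$. With $h_j=t_j+\frac\beta2(1-2\varphi^j)$, it follows that
$$\sum\big(\psi(z_j^+)-\psi(z_j)\big)\le-\Delta+\beta\sum h_j\xi_j+\beta\eta\,p(A).$$
Deleting the term of a removed alternative only decreases $\Psi$, since $\psi\ge0$. By (2), the increment of $\Psi$ is therefore at most
$$X_1+X_2+X_3+s\sum p_j(e^{z_j}-1)-\alpha\Delta+\alpha\beta\eta\,p(A),$$
where
$$X_1=-sz_G\mathbf 1[G\in A],\qquad X_2=\alpha\beta\sum h_j\xi_j,\qquad X_3=-\beta\eta\mathbf 1[G\in A].$$

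Taking expectations over $G$,
$$\begin{aligned}
\tfrac13\ln\mathbb Ee^{3X_1}&\le\tfrac13\sum p_j(e^{-3sz_j}-1)\le s\sum p_j(e^{-z_j}-1),\\
\tfrac13\ln\mathbb Ee^{3X_2}&\le96\alpha^2\sum p_jh_j^2\le384\alpha^2\Delta+48\alpha^2\beta\eta\,p(A),\\
\tfrac13\ln\mathbb Ee^{3X_3}&\le-\tfrac13(1-e^{-3\beta\eta})\,p(A)\le-\tfrac12\beta\eta\,p(A).
\end{aligned}$$
The first line uses convexity and $3s\le1$. The second uses Lemma 2, (4) and $\beta\le\eta$. The third uses $\beta\eta\le1/2$.

By Hölder's inequality and (4), the conditional expectation of the exponential of the increment has logarithm at most
$$\big(s(1+C_*)-\alpha+384\alpha^2\big)\Delta+\big(\alpha+48\alpha^2-\tfrac12\big)\beta\eta\,p(A)\le0.$$
So $e^\Psi$ is a nonnegative supermartingale.

Initially, regularity gives $\Psi\le CR\beta^2\lambda+\theta\eta\le C\theta\eta$, because $\beta\lambda\le\eta$. When the vote ends, $\Psi=s\ln(\Pr(Y\mid x)/Q(Y\mid x))$. Fatou's lemma gives property 2. $\square$

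## 5 Independent Scores for the Posterior

A *score model* draws an independent real score for each alternative in $\mathcal C$ and sorts the scores. We require the densities to be positive, rational and piecewise constant on a common rational grid. Such a model can be sampled efficiently. By integrating piecewise polynomials, one can also compute exactly the probability that it orders a subset in a given way, or places one subset above another. For a score model $\rho$, let $\rho|_B$ be the law of the order it induces on $B$.

Let $\mu_{P,B}$ be the posterior of the profile restricted to $B$. Suppose that $B$ occupies a window of true ranks. Given the timed profile and the sets above and below the window, $W|_B$ has law $\mu_{P,B}$. This remains true if the orders outside the window are revealed.

**Theorem 4.** *There is $M=e^{C\ell}$ with the following property. For any window $I$ of $R\le8D$ ranks, one can compute from the timed profile a score model $\rho^I$ such that*
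$$\mathbb E\operatorname{ex}_M\big(\mu_{P,B}\,\big\|\,\rho^I|_B\big)\le Ce^{-\ell},$$
*where $B$ is the random set of alternatives with true ranks in $I$. The time is polynomial in the input size and the largest removal time.*

The score model is computed without knowing $B$. This is what will let us join the windows.

**Proof.** Condition on the alternatives outside $I$, as in Section 4. We first transfer Theorem 3 to the posterior.

**Lemma 3.** *Suppose $\theta\le C\ell$ and $n\theta\eta\le C\ell$. Let $\rho$ be the law of the order on $B$ given by independent scores with densities*
$$\nu_a(x)\propto\exp\sum_vK(x,Y_v(a)),\qquad x\in[k,k+R].\tag{5}$$
*Then $\mathbb E\operatorname{ex}_{M_0}(\mu_{P,B}\|\rho)\le2e^{-\ell}$ for some $M_0=e^{O(\ell)}$.*

**Proof.** Generate the true order on $B$ from a uniform regular score vector $x$. By symmetry this order is uniform, as required. Let $\omega$ be the timed profile and $\Pr(\omega)$ its marginal probability. Put $Q(\omega\mid x)=\prod_vQ(Y_v\mid x)$, and let $\bar Q(\omega)$ be its average over *all* score vectors. Then $\prod_a\nu_a(x_a)=R^{-R}Q(\omega\mid x)/\bar Q(\omega)$.

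By Bayes' rule, the ratio of the posterior density of $x$ to this product equals
$$\frac1{p_{\rm reg}}\cdot\frac{\Pr(\omega\mid x)}{Q(\omega\mid x)}\cdot\frac{\bar Q(\omega)}{\Pr(\omega)},$$
where $p_{\rm reg}$ is the probability in Lemma 1. The first factor is $e^{O(\ell)}$. By property 2 and independence of the votes, the second has $s$-th moment $e^{O(\ell)}$. By property 1, the third has expectation at most one. Markov's inequality bounds the ratio by $e^{O(\ell)}$, except with probability $2e^{-\ell}$. Apply (E2), then sort the scores and apply (E1). $\square$

Let $C_2\ge256C_1^2$ be a large absolute constant. Recall that $\theta\le16C_1\max\{\sqrt{\ell/n},\ell/n\}$.

**Few votes: $n\le C_2\ell$.** Here $n\theta\le C\ell$, so Lemma 3 applies. We use the densities (5) for all $a\in\mathcal C$.

**Many votes: $n>C_2\ell$.** Here
$$\theta\le1,\qquad n\theta^2\le C\ell.\tag{6}$$
This suffices for Lemma 3 when $k=0$, since then $\eta=\theta$. We reduce to that case.

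From each timed vote, delete the steps that remove one of the true top $k$ alternatives. By memorylessness of $G$, what is left, up to its last removal, is a timed vote on the other alternatives. Let $\tau_v(a)$ be the removal time of $a$ in it. The shortened votes give the same posterior $\mu_{P,B}$. So the conclusion of Lemma 3 holds for the densities
$$\tilde\nu_a(x)\propto\exp\sum_vK(x,\tau_v(a)),\qquad x\in[0,R].$$

The algorithm does not observe $\tau_v(a)$, so we average over it. Let $a_0$ have true rank $k+1$, and let $\pi(t\mid y)=\Pr(\tau(a_0)=t\mid Y(a_0)=y)$. For all $a\in\mathcal C$, we use the densities
$$\nu_a(x)\propto\exp\sum_v\hat K(x,Y_v(a))\ \text{ on }[0,R],\qquad\hat K(x,y)=\sum_t\pi(t\mid y)K(x,t).\tag{7}$$

**Lemma 4.** *The law $\pi(\cdot\mid y)$ is efficiently computable. If $t_y$ is a mode and $t\sim\pi(\cdot\mid y)$, then $t-t_y$ is subgaussian at scale $\beta^{-1/2}$, uniformly in $k$ and $y$.*

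**Proof.** Write $(\varphi)_j=\prod_{i=1}^j(1-\varphi^i)$. On the event $Y(a_0)=y$, $\tau(a_0)=t$, exactly $r=k-y+t$ of the top $k$ alternatives remain at step $y$.

An earlier step, at which $i$ of them remain, removes one of them with probability $1-\varphi^i$. It spares both them and $a_0$ with probability $\varphi^{i+1}$. The $t-1$ steps of the second kind are distributed among the levels $i\in[r,k]$. Summing over these distributions gives a Gaussian binomial coefficient, and the event has probability
$$\gamma\varphi^r\,\frac{(\varphi)_k}{(\varphi)_r}\;\varphi^{(r+1)(t-1)}\frac{(\varphi)_{y-1}}{(\varphi)_{t-1}(\varphi)_{y-t}}.$$
Therefore
$$\pi(t\mid y)\propto\frac{\varphi^{\,t(k-y+t+1)}}{(\varphi)_{t-1}(\varphi)_{y-t}(\varphi)_{k-y+t}},\qquad\max\{1,y-k\}\le t\le y.$$

The sequence $1/(\varphi)_j$ is log-concave, so the second differences of $\ln\pi(\cdot\mid y)$ are at most $-2\beta$. For $t\ge t_y$ this gives $\pi(t+j\mid y)\le e^{-\beta j(j-1)}\pi(t\mid y)$. Summing over $t\ge t_y$ bounds the upper tail at distance $j$ by $e^{-\beta j(j-1)}$. The lower tail is bounded in the same way. $\square$

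**Lemma 5.** *Let $\nu=\prod_{a\in B}\nu_a$ and $\tilde\nu=\prod_{a\in B}\tilde\nu_a$. With probability at least $1-2e^{-\ell}$, $\ \int\tilde\nu^2/\nu\le e^{C\ell}$.*

**Proof.** Differentiating the iterates gives
$$f_t'=\prod_{i<t}(1-\beta\varphi^{f_i}),\qquad f_t''=\beta f_t'\sum_{i<t}\frac{f_i'-f_{i+1}'}{1-\beta\varphi^{f_i}}.$$
Hence $\beta f_t'(1-f_t')\le f_t''\le2\beta$, and
$$|\partial_xK(x,t+1)-\partial_xK(x,t)|\le2\beta^2,\qquad0\le-\partial_x^2K(x,t)\le4\beta^2.\tag{8}$$

Exchanging $a\in B$ with $a_0$ in a timed vote changes its Kendall distance from $W$ by at most $2R$. The law of $(Y(a),\tau(a))$ is therefore pointwise within a factor $e^{2\theta}\le e^2$ of the law of $(Y(a_0),\tau(a_0))$. We use this comparison twice.

*Curvature.* Suppose $1/\beta\le t-1\le2/\beta$ and $x\in[0,R]$. Since $\theta\le1$, we have $1/16\le f_{t-1}'(x)\le e^{-1/e}$, and so $-\partial_x^2K(x,t)\ge c\beta^2$.

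The variable $\tau(a_0)-1$ is distributed as $G$. It lies in $[1/\beta,2/\beta]$ with probability at least $e^{-3/2}-e^{-2}$. By the comparison, $\tau(a)-1$ does so with probability at least $c$ for each $a\in B$. For large $C_2$, a Chernoff bound and a union bound show that, with probability at least $1-e^{-\ell}$,
$$(\ln\tilde\nu_a)''\le-cn\beta^2\quad\text{on }[0,R],\text{ for all }a\in B.\tag{9}$$

*Perturbation.* We have $\nu_a\propto\tilde\nu_ae^{g_a}$, where
$$g_a(x)=\sum_v\big[\hat K(x,Y_v(a))-K(x,\tau_v(a))\big].$$
For fixed $x$, the derivative $g_a'(x)$ is a sum of $n$ independent terms. For $a=a_0$ they have mean zero, by the definition of $\hat K$. They are subgaussian at scale $\beta^{3/2}$, by (8) and Lemma 4. By the comparison, for any $a\in B$ they are subgaussian at the same scale, and their means have absolute value at most $C\theta\beta^{3/2}$.

Apply Hoeffding's inequality to all $a\in B$ and all integers $x\in[0,R]$, and interpolate using $|g_a''|\le4n\beta^2$. With probability at least $1-e^{-\ell}$, all $a\in B$ satisfy
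$$\sup_{[0,R]}|g_a'|\le C\beta^{3/2}\big(n\theta+\sqrt{n\ell}\big)+4n\beta^2\le C\beta\sqrt{n\ell/R}.\tag{10}$$
The last inequality uses $\beta\le1/R$ and $n\theta\le C\sqrt{n\ell}$, both from (6).

By (9), (10) and Herbst's inequality,
$$\int\tilde\nu_a^2/\nu_a=\mathbb E_{\tilde\nu_a}e^{g_a}\cdot\mathbb E_{\tilde\nu_a}e^{-g_a}\le e^{C\ell/R}.$$
Multiply over the $R$ members of $B$. $\square$

On the event of Lemma 5, (E2) and Markov's inequality give $\operatorname{ex}_{M'}(\tilde\nu\|\nu)\le e^{C\ell}/M'$. Take $M'=M_0e^{(C+1)\ell}$. Then (E1), (E3) and Lemma 3 give the required bound for the densities (7).

**Computation.** In both cases the log-densities are $O(n)$-Lipschitz. They can be evaluated efficiently to any polynomial number of bits, since $f$ is $1$-Lipschitz. On a grid of mesh $1/(Cnm)$, replace each density by a rational piecewise constant density within a factor $1+1/m$. This defines $\rho^I$, at the cost of a factor $e$ in $M$. $\square$

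## 6 Computational Complexity of Posterior Sampling

**Proof of Theorem 1.** We permute the votes and relabel the alternatives uniformly at random, and undo the relabeling at the end. This makes the algorithm anonymous and neutral, and makes its expected error the same for all $W$. So we may take $W$ uniform.

We construct random weights $\hat w\ge0$ on rankings, with total $\hat Z$, such that
$$\mathbb E[\hat w(V)\mid P]\le w_P(V)\ \text{ for all }P,V,\qquad\mathbb E\big|\hat Z/Z_P-1\big|\le\epsilon.\tag{11}$$
The algorithm computes $\hat Z$ and samples from $\hat w/\hat Z$. If $\hat Z=0$, it outputs any ranking.

This suffices. Given $\hat w$, the output lies in a set $\mathcal X$ with probability at most $\hat w(\mathcal X)/Z_P+|\hat Z/Z_P-1|$. Taking expectations gives $\mathrm{TV}(\hat\mu_P,\mu_P)\le\mathbb E\big[|\hat Z/Z_P-1|\;\big|\;P\big]$.

**Easy cases.** If $\gamma\le\epsilon/(nm^2)$, the constant weight $\hat w=\varphi^{n\binom m2}$ satisfies (11). So assume $\gamma>\epsilon/(nm^2)$, and let $\ell=\lceil\ln(C_3nm^2/\epsilon)\rceil$ for a large constant $C_3$.

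Generate the timed profile. If some time exceeds $m+\ell/\gamma$, stop and set $\hat w=0$. By (1) this adds at most $nme^{-\ell}$ to the error in (11). We analyze the algorithm without this cutoff and add that term at the end.

Compute $\hat W$ from Theorem 2, and let $\hat S_k$ be the set of its top $k$ alternatives, with $k$ truncated to $[0,m]$. Call a $k$-element set $S$ *admissible* if
$$\hat S_{k-D}\subseteq S\subseteq\hat S_{k+D}.$$
With probability at least $1-e^{-\ell}$, every prefix of $W$ is admissible.

If $D\le10\ell$, let $\hat w$ be $w_P$ restricted to rankings whose prefixes are all admissible. There are at most $4^D$ admissible sets of each size. The disagreements between the next alternative and those below it depend only on that alternative and the current prefix set. As in [5], dynamic programming over these sets takes polynomial time, and it computes $\hat Z$ and samples from $\hat w/\hat Z$. This covers all $\varphi<2/3$.

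**The posterior as a Markov chain.** Now let $D>10\ell$. Choose cuts $0=k_0<\dots<k_T=m$ with gaps between $2D$ and $4D$, or take $T=1$ if $m\le4D$. Let $I_t=\{k_{t-1}+1,\dots,k_t\}$ and $\rho_t=\rho^{I_t}$.

Condition on the timed profile, so that $W\sim\mu_P$. Let $S_t$ be the set of the top $k_t$ alternatives of $W$, and let $B_t=S_t\setminus S_{t-1}$. Given $W$, independently draw rankings $O_t\sim\rho_t$, each conditioned to agree with $W$ on $B_t$. Put $u_t=(S_t,O_t)$.

The sequence $u=(u_1,\dots,u_T)$ determines $W$. Its law, on sequences whose sets are nested, is
$$\mu(u)=\frac1{Z_P}\prod_{t=1}^T\varphi^{E_t}\,\frac{\rho_t(O_t)}{\rho_t|_{B_t}(O_t|_{B_t})}.$$
Here $E_t$ counts the disagreements with $P$ on pairs whose better member lies in $B_t$. The $t$-th factor depends only on $S_{t-1}$ and $u_t$, so $\mu$ is a Markov chain.

**Proposals.** For $0<t<T$, define a law $\sigma_t$ on admissible $k_t$-element sets as follows. Draw a ranking from $\rho^{I_t\cup I_{t+1}}$, and add to $\hat S_{k_t-D}$ its best $D$ members of $H_t=\hat S_{k_t+D}\setminus\hat S_{k_t-D}$. Let $\sigma_T$ be the point mass at $\mathcal C$. The probabilities $\sigma_t(S)$ are efficiently computable.

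If $S_{t-1}$ and $S_{t+1}$ are admissible, then $H_t\subseteq B_t\cup B_{t+1}$. If $S_t$ is admissible too, the same operation applied to $W|_{B_t\cup B_{t+1}}$ returns $S_t$. By Theorems 2 and 4 and (E1),
$$\mathbb E\operatorname{ex}_M\big(\mu(S_t\in\cdot\mid S_{t-1},S_{t+1})\,\big\|\,\sigma_t\big)\le Ce^{-\ell},$$
where the expectation includes the timed profile. Since $\sigma_t$ depends only on the timed profile, convexity lets us drop $S_{t+1}$ from the conditioning.

Given $S_{t-1}$ and $S_t$, the excess of the law of $O_t$ over $\rho_t$ equals that of $\mu_{P,B_t}$ over $\rho_t|_{B_t}$, because the likelihood ratios agree. With $q_t=\sigma_t\otimes\rho_t$, Theorem 4 and (E4) give
$$\mathbb E\operatorname{ex}_{M^2}\big(\mu(u_t\in\cdot\mid u_{t-1})\,\big\|\,q_t\big)\le Ce^{-\ell},\tag{12}$$
where $u_0$ is a constant.

**Joining the windows.** For each $t$, independently draw a pool of $N\ge2M^2T$ samples from $q_t$. A *path* chooses one sample from each pool. Admissible sets at successive cuts are nested, so every path $u$ determines a ranking. Give the path the weight
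$$\frac{Z_P}{N^T}\,\frac{\mu(u)}{\prod_tq_t(u_t)}=\prod_{t=1}^T\frac{\varphi^{E_t}}{N\,\sigma_t(S_t)\,\rho_t|_{B_t}(O_t|_{B_t})}.$$

Let $\hat w(V)$ be the total weight of the paths that determine $V$. The left side shows that the first condition in (11) holds. The right side is a product of computable factors on adjacent pools. Dynamic programming therefore computes $\hat Z$ and samples a path from $O(TN^2)$ evaluations of these factors. It remains to bound the error.

**Lemma 6.** *Fix the timed profile, and let $\delta=\sum_t\mathbb E_\mu\operatorname{ex}_{M^2}(\mu(u_t\in\cdot\mid u_{t-1})\|q_t)$. Over the choice of pools,*
$$\mathbb E|\hat Z/Z_P-1|\le4T\delta+2M\sqrt{T/N}.$$

**Proof.** Call $u$ in the support of $\mu$ *good* if $\mu(u_t\mid u_r)\le2M^2q_t(u_t)$ for all $0\le r<t\le T$. By the Markov property and convexity, conditioning on $u_r$ instead of $u_{t-1}$ does not increase the expected excess. Hence (E2) gives $\mu(\text{good})\ge1-2T\delta$.

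Let $X=\hat Z/Z_P$, and let $X_g$ be the contribution of good paths. Then $\mathbb EX\le1$ and $\mathbb EX_g=\mu(\text{good})$.

Consider two paths that choose the same pool entry exactly at the levels in a set $J$. The fraction of such pairs is at most $N^{-|J|}$. The expected product of their ratios $\mathbf 1_{\rm good}\,\mu/\prod_tq_t$ is
$$\sum_{u_J}\frac{\mu(\text{good},u_J)^2}{\prod_{t\in J}q_t(u_t)}\le(2M^2)^{|J|}.$$
Indeed, if $u_J$ extends to a good sequence, the Markov property gives $\mu(u_J)\le\prod_{t\in J}2M^2q_t(u_t)$. The term $J=\emptyset$ contributes at most $(\mathbb EX_g)^2$ to $\mathbb EX_g^2$, so
$$\operatorname{Var}X_g\le(1+2M^2/N)^T-1\le4M^2T/N.$$
The lemma follows from $|X-1|\le(X-X_g)+|X_g-\mathbb EX_g|+(1-\mathbb EX_g)$. $\square$

Take $N=\lceil16M^2m/\epsilon^2\rceil$. By (12) and Lemma 6, the error in (11), including the cutoff, is at most
$$Cm^2e^{-\ell}+\epsilon/2+nme^{-\ell}\le\epsilon$$
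for large $C_3$. Since $M=e^{C\ell}=(nm/\epsilon)^{O(1)}$, the running time is polynomial. $\square$

Unless $\mathsf{NP}=\mathsf{RP}$, the guarantee cannot hold for every profile, and the dependence on $1/\epsilon$ cannot be polylogarithmic. To see this, take $\varphi=1/2$ and repeat every vote of a given profile $m^2$ times. The posterior then puts mass at least $3/4$ on Kemeny rankings, which are NP-hard to find [3]. This proves the first claim. For the second, every $n$-vote profile has probability at least $2^{-2nm^2}$, so $\epsilon=2^{-2nm^2-2}$ would force error at most $1/4$ on every profile.

## 7 Consequences for Bayesian Estimators

Call a loss *tractable* if $\log|\mathcal D|$ is polynomial in $m$ and its average over an explicit list of rankings can be minimized in polynomial time.

**Example 1.** The following losses are tractable:

- failing to select the best alternative, which defines Young's rule $f_B^1$ in [2];
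- failing to include the best alternative in a shortlist of given size [13];
- any efficiently computable loss for choosing a single alternative;
- the normalized footrule, Spearman and Hamming distances between rankings, each of which gives an assignment problem.

**Theorem 5.** *Each of the following can be done in time polynomial in the input size and $1/\epsilon$, for every dispersion and number of votes.*

1. *For a tractable loss, make a decision whose expected loss is within $\epsilon$ of the Bayes risk. If the loss is invariant under relabeling, the rule is anonymous and neutral, and its expected loss at every ground truth is at most the minimax risk plus $\epsilon$.*
2. *For every ground truth, with probability at least $1-\epsilon$, select an alternative whose posterior probability of being best is at least $1-\epsilon$ times the maximum.*
3. *For every ground truth $W$, with probability at least $1-\epsilon$, find $V$ with $\mathrm{Kendall}(P,V)\le\mathrm{Kendall}(P,W)$.*
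4. *If $\varphi$ is unknown and drawn independently of $W$ from an explicitly listed rational prior, sample the joint posterior of $(W,\varphi)$ to expected total variation error $\epsilon$.*

**Proof.**

**Decisions.** Run the sampler $O(\epsilon^{-2}\log(2|\mathcal D|))$ times independently with accuracy $\epsilon/4$, and minimize the average loss. By Hoeffding's inequality, the expected maximum over $d$ of the difference between this average and $\mathbb E_{\hat\mu_P}L(\cdot,d)$ is at most $\epsilon/4$. Replacing $\hat\mu_P$ by $\mu_P$ adds at most $\epsilon/4$. The expected regret is at most twice the sum, which is $\epsilon$.

For an invariant loss, symmetrize the rule as in Section 6. Its expected loss is then the same at every $W$, and the Bayes risk is a lower bound on the minimax risk.

**Young's rule.** Apply part 1 with accuracy $\epsilon^2/m$. The largest posterior probability of being best is at least $1/m$, so Markov's inequality gives the claim. By neutrality it holds for every ground truth.

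**Likelihood.** Take the best of $J=\lceil2/\epsilon\rceil$ samples, each with accuracy $\epsilon/(2J)$. Given $P$, the ground truth and $J$ exact posterior samples are independent and identically distributed. The truth is therefore strictly best with probability at most $1/(J+1)$. Using approximate samples adds at most $\epsilon/2$. By neutrality the bound holds for every $W$.

**Unknown dispersion.** Write $\Pr(\varphi,W,P)=\kappa_\varphi w_{P,\varphi}(W)$. The number $\kappa_\varphi$ is computable from the prior and the Mallows normalizer $\prod_{i\le m}(1-\varphi^i)/(1-\varphi)$. Run the construction for each listed $\varphi$, and give $(W,\varphi)$ the weight $\kappa_\varphi\hat w_\varphi(W)$.

The first condition in (11) holds on every profile, so it carries over to these weights. For the second,
$$\sum_P\mathbb E\Big|\sum_\varphi\kappa_\varphi\hat Z_\varphi-\Pr(P)\Big|\le\sum_\varphi\sum_P\Pr(\varphi,P)\,\mathbb E\Big|\frac{\hat Z_\varphi}{Z_{P,\varphi}}-1\Big|\le\epsilon,$$
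where the expectations are over the algorithm's coins on input $P$. The argument following (11) now applies. $\square$

## 8 Conclusions

On data from the Mallows model, efficient rules can match Bayesian estimators to any inverse polynomial accuracy, at every noise level. The degree of our polynomial is a large absolute constant, so the algorithm is not yet practical. It would be useful to know whether a simple Markov chain achieves the same guarantee. Our rules are anonymous and neutral, but we do not know whether they can also be made exactly monotone. Other natural questions concern voters with different dispersions and votes that are partial orders.
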